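# Minimax Rates for Wasserstein Autoencoders: The Statistical Value of a Smooth Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein autoencoder (WAE) learns an encoder together with a generator, yet the best known rates for its generated distribution are those of methods that have no encoder. We determine what the encoder is worth. In the model of Chakraborty and Bartlett, an $\alpha_e$-Hölder encoder sends the data to a known prior on $[0,1]^\ell$, and an $\alpha_g$-Hölder generator inverts it. For $\ell\ge3$, we prove that the minimax rate for estimating the data distribution in Wasserstein-1 distance is
$$n^{-\alpha_g/\ell}\vee n^{-\alpha/(2\alpha+\ell-2)},\qquad \alpha=\max\{\alpha_e,\alpha_g,1\},$$
with no logarithmic gap. When $\alpha_e>\alpha_g>1$, this is polynomially faster than the optimal rate for smooth generators. We then study the usual WAE objective, with regularized ReLU networks and a sum of Gaussian kernels. Its minimizers attain the minimax rate up to logarithms for all $\alpha_e,\alpha_g\ge1$ outside an explicit region of high smoothness. Inside that region they still beat the generator-only rate. In contrast, freezing a lossless encoder and fitting the law of its codes can forfeit the entire gain.

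## 1 Introduction

Generative adversarial networks (GANs) and Wasserstein autoencoders (Tolstikhin et al., 2018) both describe a distribution $\mu$ as the image of a simple prior $\nu$ under a generator. A WAE also learns an encoder. It asks that the generator undo the encoder and that the encoded data resemble the prior. It is natural to ask whether the second map also reduces the amount of data needed.

Chakraborty and Bartlett (2024) introduced a model in which this question can be posed, because the true encoder and generator have separate smoothness exponents $\alpha_e$ and $\alpha_g$. They bounded the population WAE objective at rates whose exponents do not involve the ambient dimension. Their rate for the generated distribution assumes that the fitted generators are uniformly Lipschitz, and it is never faster than $n^{-1/\ell}$. They left open both minimax optimality and the analysis of regularized networks.

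Sharper results are known in related models. Suitable GANs learn the image of a prior under an $\alpha_g$-smooth map at the rate $n^{-\alpha_g/(2\alpha_g+\ell-2)}$, up to logarithms, and this rate is optimal (Stéphanovitch et al., 2024). Autoencoders with a smoothed latent distribution can match it (Tang and Yang, 2023b). We call it the *generator-only rate*. To our knowledge, no earlier guarantee improves on it when the encoder is smoother than the generator. That case is a natural one: the position of an object can be read from weighted averages of pixels, while rendering the object involves its edges.

Our contributions are as follows.

- We find the minimax rate of distribution estimation in the model of Chakraborty and Bartlett for all $\alpha_e,\alpha_g>0$ (Theorem 3). It is polynomially faster than the generator-only rate whenever $\alpha_e>\alpha_g>1$.
- We show that the standard objective, squared reconstruction error plus a squared maximum mean discrepancy (MMD), improves on the generator-only rate throughout that range (Theorem 4). It is minimax optimal up to logarithms if, for example, $\ell\le4$, or $\alpha_e\le2\alpha_g$, or $\alpha_g\le1+\ell/4$. No discriminator or sample splitting is used.
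- We show that training the encoder against the prior matters. With a frozen lossless encoder, every method that fits the law of the codes can be held to the generator-only rate (Proposition 8).

## 2 A Proof of Concept

Let $\mu$ be the law of $(Z,g(Z))$, where $Z\sim\nu$ has a smooth density $p$ and $g$ is an unknown $\beta$-Hölder function, $\beta>1$. On its supporting surface, $\mu$ has density $p/\sqrt{1+|\nabla g|^2}$, which has smoothness only $\beta-1$. Results on density estimation over manifolds therefore suggest the rate $n^{-\beta/(2\beta+\ell-2)}$. But if we know that $(z,y)\mapsto z$ is a true encoder, it is enough to interpolate $g$. The data are noiseless, so for $\beta<\ell$ the error is of order $n^{-\beta/\ell}$.

The difficulty is that the encoder is unknown. For small $\eta$, the linear map $(z,y)\mapsto z+\eta ye_1$ also allows perfect reconstruction. Its codes have the wrong law, and their density again has smoothness only $\beta-1$. The codes do not determine this density to the accuracy we seek. However, the WAE penalty only has to detect that the density differs from $p$. Testing is easier than estimation, and we will show that this advantage survives optimization over a nonparametric class of encoders.

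## 3 Background

### 3.1 Notations and some Preliminary Concepts

Let $\mathcal X=[0,1]^d$ and $\mathcal Z=[0,1]^\ell$, with $\ell\ge3$ throughout. We write $|\cdot|$ for the Euclidean norm, $Pf=\int f\,dP$, $T_\sharp P$ for a push-forward, and $\mathcal W_1$ for the Wasserstein-1 distance. Covering numbers are denoted by $\mathcal N$. A number is *dyadic* if it is a power of $1/2$.

For $s>0$, put $m=\lceil s\rceil-1$. The norm $\|f\|_{\mathcal H^s}$ is the maximum of the sup norms of the derivatives of order at most $m$ and the $(s-m)$-Hölder constants of those of order $m$. The ball of radius $C$ among maps from $\mathcal S$ to $\mathcal S'$ is $\mathcal H^s(\mathcal S,\mathcal S',C)$. The class $\mathcal{RN}(L,W,R)$ consists of ReLU networks of depth at most $L$ with at most $W$ nonzero parameters, each bounded in absolute value by $R$.

The symbol $\lesssim$ hides constants that may depend on the dimensions, the prior and other fixed parameters, but not on $n$ or $\mu$. The symbol $\precsim$ also hides a power of $\log n$. All statements are for sufficiently large $n$.

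### 3.2 Wasserstein Autoencoders

Let $X_1,\dots,X_n$ be independent draws from $\mu$, with empirical measure $\hat\mu_n$. Fix $\lambda>0$ and a translation-invariant kernel $k$. The empirical WAE objective is
$$\hat V(G,E)=\hat R(G,E)+\lambda U(E),\qquad \hat R(G,E)=\frac1n\sum_i|X_i-G(E(X_i))|^2,$$
where
$$U(E)=\frac1{n(n-1)}\sum_{i\ne j}k(E(X_i)-E(X_j))-\frac2n\sum_i(k*\nu)(E(X_i))+\nu(k*\nu)$$
is the unbiased estimate of $\mathrm{MMD}_k^2(E_\sharp\mu,\nu)$. A WAE estimate is any pair in $\mathcal G\times\mathcal E$ satisfying
$$\hat V(\hat G,\hat E)\le\inf_{\mathcal G\times\mathcal E}\hat V+\Delta_{\rm opt}.\tag{1}$$
We control its generation, encoding and decoding errors together:
$$\mathcal D(G,E)=\mathcal W_1(G_\sharp\nu,\mu)+\mathcal W_1(E_\sharp\mu,\nu)+\int|x-G(E(x))|\,d\mu(x).$$

## 4 Intrinsic Dimension and the Complexity of Encoders

A Lipschitz image $\mathcal M$ of $\mathcal Z$ satisfies
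$$\mathcal N(t;\mathcal M)\lesssim t^{-\ell},\qquad 0<t\le1.\tag{2}$$
Encoders are defined on all of $\mathcal X$, but only their behavior on $\mathcal M$ affects the objective. We use the following form of the entropy bound of Kolmogorov and Tikhomirov (1961), both for encoders and for their derivatives.

**Lemma 1.** If $\mathcal M\subseteq\mathcal X$ satisfies (2), then for $s>0$ and $0<\eta\le1$,
$$\log\mathcal N\big(\eta;\mathcal H^s(\mathcal X,\mathbb R,C),\|\cdot\|_{L_\infty(\mathcal M)}\big)\lesssim\eta^{-\ell/s}.$$

The lemma requires no smoothness of $\mathcal M$. A smooth encoder thus remains simple on a rough support.

## 5 Theoretical Analyses

### 5.1 Assumptions and Error Decomposition

The prior $\nu$ is a known distribution on $\mathcal Z$. Our only assumption on the data is that of Chakraborty and Bartlett.

**A1.** There are $\tilde G\in\mathcal H^{\alpha_g}(\mathcal Z,\mathcal X,C)$ and $\tilde E\in\mathcal H^{\alpha_e}(\mathcal X,\mathcal Z,C)$ such that $\tilde E_\sharp\mu=\nu$ and $\tilde G\circ\tilde E=\mathrm{id}$, $\mu$-almost everywhere.

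Let $\mathcal P$ be the set of all such $\mu$. Some results also need conditions on the prior.

**A2.** The prior has a density $p$ that is positive and infinitely differentiable on $(0,1)^\ell$.

**A3.** The extension of $p$ by zero is infinitely differentiable on $\mathbb R^\ell$.

The uniform prior satisfies A2. The density proportional to $\prod_i\exp\{-1/(z_i(1-z_i))\}$ satisfies both conditions. From now on,
$$\beta=\alpha_g,\qquad\alpha=\alpha_e\vee\alpha_g\vee1,\qquad r_n=n^{-\frac\beta\ell}\vee n^{-\frac{\alpha}{2\alpha+\ell-2}}.$$

We next specify the WAE for $\alpha_e,\alpha_g\ge1$. Its target accuracy is
$$\epsilon=\epsilon_n=r_n\vee n^{-\frac{2\beta}{4\beta+\ell-4}}.$$
Let $\delta$ be the largest dyadic number not exceeding $\epsilon^{1/\beta}$, and take
$$k(w)=\sum_{\sigma\in\{1,1/2,\dots,\delta\}}\sigma^{2-\ell}\exp(-|w|^2/\sigma^2).\tag{3}$$
Choose a sufficiently large constant $B_0$, then a sufficiently large constant $B$, and put $\mathcal Z_0=[-B_0-1,B_0+1]^\ell$. The networks are regularized by keeping them near Hölder balls.

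- $\mathcal E$ consists of the networks in $\mathcal{RN}(B\log n,\;B\epsilon^{-\ell/\alpha}\log n,\;n^B)$ that lie within sup-norm distance $n^{-2}$ of $\mathcal H^\alpha(\mathcal X,\mathbb R^\ell,B_0)$.
- $\mathcal G$ consists of the networks in $\mathcal{RN}(L_g,W_g,\infty)$ that lie within sup-norm distance $\epsilon$ of $\mathcal H^\beta(\mathcal Z_0,\mathbb R^d,B_0)$. Any $L_g\ge B\log n$ and $W_g\ge B\epsilon^{-\ell/\beta}\log n$ are allowed.

The main technical step is that the training objective controls all three errors, uniformly over these classes.

**Lemma 2 (Oracle inequality).** Assume A1–A3 and $\alpha_e,\alpha_g\ge1$. There are a constant $c>0$ and a random variable $S_n\ge0$, with $\mathbb ES_n\precsim\epsilon_n^2$, such that
$$c\,\mathcal D(G,E)^2\le\hat V(G,E)+S_n\qquad\text{for all }G\in\mathcal G,\ E\in\mathcal E.$$

### 5.2 Main Results

**Theorem 3 (Minimax rate).** Let $\alpha_e,\alpha_g>0$.

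(a) For every prior $\nu$ on $\mathcal Z$, there is an estimator $\hat\mu$ with
$$\sup_{\mu\in\mathcal P}\mathbb E\,\mathcal W_1(\hat\mu,\mu)\lesssim r_n.$$

(b) Assume A2, and let $C$ be sufficiently large. Suppose that $d\ge\ell+1$ if $\beta\ge1$, and that $d$ exceeds a constant $d_0(\ell,\beta)$ if $\beta<1$. Then
$$\inf_{\hat\mu}\sup_{\mu\in\mathcal P}\mathbb E\,\mathcal W_1(\hat\mu,\mu)\asymp r_n.$$

**Theorem 4 (Rate of the WAE).** Assume A1–A3 and $\alpha_e,\alpha_g\ge1$. With the kernel and classes above, every estimate (1) satisfies
$$\mathbb E\,\mathcal D(\hat G,\hat E)\precsim\epsilon_n+\sqrt{\Delta_{\rm opt}},$$
uniformly over $\mu\in\mathcal P$. Moreover, $\epsilon_n=r_n$ unless all three of the following hold:
$$\ell\ge5,\qquad\beta>1+\frac\ell4,\qquad\alpha>2\beta\,\frac{\ell-2}{\ell-4}.\tag{4}$$

**Remark 5 (The value of the encoder).** Theorem 3 has three regimes.

- If $\alpha_g\le1$, the rate is $n^{-\alpha_g/\ell}$, whatever the encoder.
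- If $\alpha_g>1$ and $\alpha_e\le\alpha_g$, the rate is the generator-only rate.
- If $\alpha_e>\alpha_g>1$, both $r_n$ and $\epsilon_n$ are polynomially smaller than the generator-only rate.

For $1<\beta<\ell/2$, the improvement continues until $\alpha=\beta(\ell-2)/(\ell-2\beta)$. Beyond that point, the rate is the same as if the true encoder were known.

**Remark 6 (An example).** Take $\ell=8$, $\alpha_g=2$ and $\alpha_e=3$. Up to logarithms, the Wasserstein bound of Chakraborty and Bartlett is $n^{-1/8}$ and the generator-only rate is $n^{-1/5}$. The minimax rate is $n^{-1/4}$, and the WAE attains it.

**Remark 7 (Number of weights).** The encoder has $O(\epsilon^{-\ell/\alpha}\log n)$ weights, and the proof uses this upper bound. The generator needs no upper bound on its size. The exponents do not depend on $d$, although the constants do.

### 5.3 Related Work on GANs and Autoencoders

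Niles-Weed and Berthet (2022) found minimax Wasserstein rates for smooth densities. Divol (2022), Tang and Yang (2023a) and Stéphanovitch (2025) treat unknown manifolds. The rate of Tang and Yang (2023a) already has one term for the support and one for the density. In their model the density has smoothness at most $\beta-1$, so the support term never dominates for $\mathcal W_1$. Section 2 shows that a smooth encoder need not make the density smoother, so Theorem 3 does not follow from these results.

Chae (2022) used finite families of optimal critics to analyze GANs. Stéphanovitch et al. (2024) combined such families with a multiscale bound to reach the generator-only rate. Lemma 12 is a version of their idea, and our selection step is that of Yatracos (1985). The new point in Theorem 3(a) is that the candidates can be indexed by encoders alone. Fast rates for noiseless interpolation and support estimation are due to, among others, Kohler and Krzyżak (2013) and Aamari and Levrard (2019).

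For autoencoders, Patrini et al. (2018) bound the generation error by the reconstruction and latent errors. Statistical guarantees appear in Chakrabarty and Das (2021) and Chakrabarty et al. (2023). The closest predecessor of Theorem 4 is Tang and Yang (2023b). They allow several charts, give the encoder and generator the same smoothness, and also use the fact that accurate reconstruction makes the encoded density regular. Their penalty is applied to an estimate of that density.

Palmer et al. (2022) view latent penalties as goodness-of-fit tests. The gap between testing and estimation goes back to Ingster (1987). Lee et al. (2026) study Wasserstein testing through negative Sobolev norms, where dimension four is also critical. Sums of Gaussian kernels were used for generative modeling by Li et al. (2015).

### 5.4 Proof Overview

Given an encoder, fitting the generator is a noiseless regression problem, which costs $n^{-\beta/\ell}$. At accuracy $\epsilon$, there are $e^H$ distinguishable encoders, where $H\approx\epsilon^{-\ell/\alpha}$. Choosing among the resulting distributions costs $H^{1/2-1/\ell}/\sqrt n$. Balancing these terms gives $r_n$.

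For the WAE, the kernel (3) imitates the negative Sobolev norm of order one down to scale $\delta$. When $\alpha>\beta>1$, the empirical codes are much farther than $\epsilon$ from their own law in this norm, so a triangle inequality cannot prove Lemma 2. We instead split the kernel at the scale $\epsilon^{1/\alpha}$ of the encoder. The coarse part is controlled by one Lipschitz test function per encoder. The fine part produces a degenerate U-process. It depends on the encoder only through distances between nearby codes, so we can chain over the *derivatives* of the encoders. This shows that optimizing the encoder adds no term beyond $r_n$ and the cost of one test.

### 5.5 Implications of the Theoretical Results

**Encoding, decoding and generation.** Theorem 4 gives all three guarantees at one rate. It also bounds the population WAE objective with the $\mathcal W_1$ penalty and any Lipschitz cost that vanishes on the diagonal. For $\alpha_e,\alpha_g\ge1$, this bound is polynomially smaller than the corresponding bound of Chakraborty and Bartlett. In the Lipschitz case, it replaces $n^{-1/(\ell+2)}$ by $n^{-1/\ell}$.

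**Frozen encoders.** A common alternative to a WAE is to fix an autoencoder and then fit a generative model to its codes. Let $\pi:\mathcal X\to\mathcal Z$ be the projection onto the first $\ell$ coordinates.

**Proposition 8.** Assume the conditions of Theorem 3(b), with $\beta\ge1$. There is a family $\mathcal P_0\subseteq\mathcal P$ such that each $\mu\in\mathcal P_0$ has a generator $G_\mu\in\mathcal H^\beta(\mathcal Z,\mathcal X,C)$ with $G_\mu\circ\pi=\mathrm{id}$ on its support, and the following hold.

(a) For every distribution $\hat P$ on $\mathcal Z$ computed from the codes $\pi(X_1),\dots,\pi(X_n)$,
$$\sup_{\mu\in\mathcal P_0}\mathbb E\,\mathcal W_1\big((G_\mu)_\sharp\hat P,\mu\big)\gtrsim n^{-\beta/(2\beta+\ell-2)}.$$

(b) If $\nu^{\otimes n}(A)\ge1/2$, then for some $\mu\in\mathcal P_0$ the codes fall in $A$ with probability at least $1/4$, although
$$\mathcal W_1\big((G_\mu)_\sharp\nu,\mu\big)\gtrsim n^{-2\beta/(4\beta+\ell-4)}.$$

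Part (a) holds however large $\alpha_e$ is, and even though the exact generator for $\pi$ is supplied. Part (b) is Ingster's lower bound placed inside the model A1. It explains the last term of $\epsilon_n$: no threshold on a statistic of the codes can reliably reject all lossless pairs whose error is of that order.

## 6 Discussions and Conclusion

When the encoder is smoother than the generator, the two maps have different statistical roles. The generator's smoothness determines the cost of locating the support, and the encoder's smoothness determines the cost of distributing mass on it. The ordinary WAE objective can exploit this division.

Some questions remain. In the region (4), the estimator of Theorem 3 attains $r_n$, but for the WAE we prove only $\epsilon_n$. Proposition 8(b) does not exclude a better rate for exact minimizers. Theorem 4 also uses known smoothness exponents, a smooth prior and hard regularity constraints on the networks. Like the model it studies, it assumes a single chart, and it does not bound the optimization error.

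# Appendix

## A Additional Notations

Put $Z_i=\tilde E(X_i)$, and let $\nu_n$ be the empirical measure of the $Z_i$. Under A1, these variables are independent with law $\nu$. Also $X_i=\tilde G(Z_i)$ almost surely, and $\mu=\tilde G_\sharp\nu$. Write $\mathcal M=\tilde G(\mathcal Z)$. Under A2, continuity gives $\tilde E\circ\tilde G=\mathrm{id}$ on all of $\mathcal Z$.

Let $\Lambda\ge1$ bound the Lipschitz constants in the encoder and generator Hölder balls whose exponents are at least one. The letters $c$ and $K$ denote positive constants that may change between lines.

Let $h$ be the largest dyadic number not exceeding $\epsilon^{1/\alpha}$. Then $\delta\le h\le1/2$, and the definition of $\epsilon$ gives
$$\delta^{-\ell}\lesssim n,\qquad \frac{h^{2-\ell}}n\lesssim\epsilon^2,\qquad\frac{1+\delta^{2-\ell/2}}n\lesssim\epsilon^2.\tag{5}$$

## B Proofs of the Main Results

Lemmas 9–14 are proved in Appendix C. Facts F1–F6 are stated in Appendix D.

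### B.1 Misspecification Error

The approximating encoder must be small and also smooth on the whole ambient cube.

**Lemma 9.** Let $Q\subset\mathbb R^D$ be a fixed cube, let $M\subseteq Q$ satisfy (2), and let $\|f\|_{\mathcal H^s(\mathbb R^D)}\lesssim1$. For dyadic $t_0\in[1/n,1/2]$, there is a function $f^\circ$ with $\|f^\circ\|_{\mathcal H^s(Q)}\lesssim1$ and $|f^\circ-f|\lesssim t_0^s$ on $M$. Moreover, some network in $\mathcal{RN}(K\log n,Kt_0^{-\ell}\log n,n^K)$ is within $n^{-2}$ of $f^\circ$ on $Q$.

**Lemma 10.** Under the assumptions of Theorem 4, some deterministic pair $(G_1,E_1)\in\mathcal G\times\mathcal E$ satisfies $\mathbb E\hat V(G_1,E_1)\precsim\epsilon^2$.

### B.2 Bounding the Generalization Gap

The first two bounds hold for every prior.

**Lemma 11.** Let $\Gamma_n=\sup\{\nu|u|-8\nu_n|u|:u\in\mathcal H^\beta(\mathcal Z,\mathbb R,1)\}$. Then
$$(\mathbb E\Gamma_n^2)^{1/2}\lesssim n^{-\beta/\ell}\vee n^{-1/2}\le r_n.$$

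**Lemma 12.** Let $\mathcal F$ be a set of at most $e^H$ functions on $\mathcal Z$, each 1-Lipschitz, where $H\ge1$. Then
$$\mathbb E\max_{f\in\mathcal F}|(\nu_n-\nu)f|^2\lesssim H^{1-2/\ell}/n.$$

For a symmetric function $g$ on $\mathcal Z^2$, define
$$\bar g(z,z')=g(z,z')-\nu g(z,\cdot)-\nu g(\cdot,z')+\nu^{\otimes2}g,\qquad U^{(2)}(g)=\frac1{n(n-1)}\sum_{i\ne j}\bar g(Z_i,Z_j).$$

**Lemma 13.** Suppose that $\nu$ has a bounded density. Let $\mathcal A$ be a set of at most $e^H$ symmetric functions, $H\ge1$, each satisfying $|g(z,z')|\le\Psi(z-z')$. With Lebesgue norms on $\mathbb R^\ell$,
$$\mathbb E\max_{g\in\mathcal A}|U^{(2)}(g)|\lesssim\frac{\sqrt H}n\|\Psi\|_2+\frac Hn\Big(\|\Psi\|_1+\frac{\log n}n\|\Psi\|_\infty\Big).$$

By F4, $\mathcal E$ has an $n^{-2}$-net of log-cardinality $\precsim h^{-\ell}$. Replace each member by a Hölder function within distance $n^{-2}$. This gives a deterministic finite set $\mathcal E'\subseteq\mathcal H^\alpha(\mathcal X,\mathbb R^\ell,B_0)$ such that
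$$\log|\mathcal E'|\precsim h^{-\ell},\qquad\sup_{E\in\mathcal E}\min_{E'\in\mathcal E'}\|E-E'\|_\infty\le2n^{-2}.\tag{6}$$
Put $\kappa=1/(2\Lambda^2)$. If $\beta>1$, call $E'\in\mathcal E'$ *regular* when $T=E'\circ\tilde G$ satisfies
$$|T(z)-T(z')|\ge\kappa|z-z'|\qquad\text{for all }z,z'\in\mathcal Z.$$
If $\beta=1$, call every $E'\in\mathcal E'$ regular.

**Lemma 14.** Under the assumptions of Theorem 4, there is $S_n'\ge0$ with $\mathbb ES_n'\precsim\epsilon^2$ such that, for every regular $E'$,
$$c\,\mathcal W_1(E'_\sharp\mu,\nu)^2\le U(E')+S_n'.$$

We will also use an elementary inequality. Since $k\ge0$, restoring the diagonal terms in $U$ gives
$$U(E)\ge\mathrm{MMD}_k^2(E_\sharp\hat\mu_n,\nu)-k(0)/n.\tag{7}$$
The same holds for any subsum of (3).

### B.3 Proofs of Lemma 2 and Theorem 4

*Proof of Lemma 2.* Fix $(G,E)\in\mathcal G\times\mathcal E$. Choose $E'$ as in (6), and choose $G'\in\mathcal H^\beta(\mathcal Z_0,\mathbb R^d,B_0)$ within $\epsilon$ of $G$. Set
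$$T=E'\circ\tilde G,\qquad u=G'\circ T-\tilde G.$$
Since $\alpha\ge\beta\ge1$, both maps have bounded $\mathcal H^\beta$ norm. Also $\|G\circ E-G'\circ E'\|_\infty\lesssim\epsilon$, and
$$\mathcal W_1(G'_\sharp\nu,\mu)\le\Lambda\mathcal W_1(\nu,T_\sharp\nu)+\nu|u|.$$
It follows that
$$\mathcal D(G,E)\lesssim\epsilon+\nu|u|+\mathcal W_1(T_\sharp\nu,\nu).\tag{8}$$
Lemma 11, applied to the coordinates of $u$, gives
$$c\,(\nu|u|)^2\le\hat R(G,E)+\epsilon^2+\Gamma_n^2.\tag{9}$$

Suppose first that $E'$ is regular. By (5), $\mathrm{Lip}(k)\lesssim\delta^{1-\ell}\lesssim n$. Hence $|U(E)-U(E')|\lesssim1/n\lesssim\epsilon^2$. Combining (8), (9) and Lemma 14 yields
$$c\,\mathcal D(G,E)^2\le\hat V(G,E)+\Gamma_n^2+\lambda S_n'+K\epsilon^2.$$

Suppose now that $E'$ is not regular, so $\beta>1$. Bounded subsets of $\mathcal H^\beta$ are relatively compact in $C^1(\mathcal Z)$, and $\nu$ has full support. There is therefore a constant $c_0>0$ such that $\nu|u|\le c_0$ implies $\mathrm{Lip}(u)\le1/(2\Lambda)$. Since $\tilde E\circ\tilde G=\mathrm{id}$, the latter bound would give
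$$\Lambda|T(z)-T(z')|\ge|\tilde G(z)-\tilde G(z')|-|u(z)-u(z')|\ge\frac{|z-z'|}{2\Lambda},$$
making $E'$ regular. Thus $\nu|u|>c_0$.

By (5) and (7), $U(E)\ge-K\delta^2$. As $\delta$ and $\epsilon$ tend to zero, (9) shows that $\hat V(G,E)+\Gamma_n^2\ge c$. Since $\mathcal D$ is bounded, the claim holds in this case too. We may take $S_n=\Gamma_n^2+\lambda S_n'+K\epsilon^2$. ∎

*Proof of Theorem 4.* By (1) and Lemmas 2 and 10,
$$c\,\mathbb E\mathcal D(\hat G,\hat E)^2\le\mathbb E\hat V(G_1,E_1)+\Delta_{\rm opt}+\mathbb ES_n\precsim\epsilon^2+\Delta_{\rm opt}.$$
Finally, $\epsilon_n>r_n$ exactly when $2+(\ell-4)/(2\beta)$ exceeds both $\ell/\beta$ and $2+(\ell-2)/\alpha$. This is condition (4). ∎

### B.4 Proof of Theorem 3(a)

For $\beta\le1$, we have $r_n=n^{-\beta/\ell}$, and the empirical measure attains this rate. The short argument is at the end of Appendix C.5.

Let $\beta>1$. At the cost of a constant, assume that we have two independent samples of size $n$, with empirical measures $\hat\mu_n$ and $\hat\mu_n'$. From the first we construct generators $G_1,\dots,G_N$ such that the laws $P_a=(G_a)_\sharp\nu$ satisfy
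$$\log N\lesssim r_n^{-\ell/\alpha},\qquad\mathbb E\min_a\mathcal W_1(P_a,\mu)\lesssim r_n.\tag{10}$$

If $\alpha=\beta$, take a minimal $r_n$-net of the generator ball in A1.

If $\alpha=\alpha_e>\beta$, take a minimal $r_n$-net $E_1,\dots,E_N$ of the encoder ball in A1 for the distance $\max_i|E(X_i)-E'(X_i)|$. The sample lies in $\mathcal M$, so Lemma 1 bounds $\log N$. For each $a$, let $G_a$ minimize $\hat\mu_n|G\circ E_a-\mathrm{id}|$ over the generator ball. Some index $a$ satisfies $\max_i|E_a(X_i)-Z_i|\le r_n$. For this index,
$$\nu_n|G_a-\tilde G|\le\hat\mu_n|G_a\circ E_a-\mathrm{id}|+\Lambda r_n\le\hat\mu_n|\tilde G\circ E_a-\mathrm{id}|+\Lambda r_n\le2\Lambda r_n.$$
Hence $\mathcal W_1(P_a,\mu)\le\nu|G_a-\tilde G|\lesssim r_n+\Gamma_n$, and Lemma 11 proves (10).

For each pair $(a,b)$, choose a 1-Lipschitz function $f_{ab}$ with $(P_a-P_b)f_{ab}=\mathcal W_1(P_a,P_b)$. Write $\|P\|_*=\max_{a,b}|Pf_{ab}|$, and let $\hat a$ minimize $\|P_a-\hat\mu_n'\|_*$. For every $a$,
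$$\mathcal W_1(P_{\hat a},P_a)=\|P_{\hat a}-P_a\|_*\le2\|P_a-\hat\mu_n'\|_*.$$
Consequently,
$$\mathcal W_1(P_{\hat a},\mu)\le3\min_a\mathcal W_1(P_a,\mu)+2\|\hat\mu_n'-\mu\|_*.$$
Condition on the first sample and apply Lemma 12 to the functions $f_{ab}\circ\tilde G/\Lambda$. The last term then has expectation at most $Kr_n^{-(\ell-2)/(2\alpha)}/\sqrt n\le Kr_n$. ∎

### B.5 Proofs of Theorem 3(b) and Proposition 8

**Three families in the model.** Let $Q_0=[1/4,3/4]^\ell$. Fix a smooth function $\chi$, equal to one on $Q_0$ and compactly supported in $(0,1)^\ell$. Put
$$F(z)=\int_{1/2}^{z_1}p(v,z_2,\dots,z_\ell)\,dv.$$
For a small constant $y_0>0$, let $\Theta(z,y)$ be the point that differs from $z$ only in its first coordinate and satisfies
$$F(\Theta(z,y))=F(z)+y_0\chi(z)(y-1/2).$$
Outside the support of $\chi$, set $\Theta(z,y)=z$. By A2 and the implicit function theorem, $\Theta:\mathcal Z\times[0,1]\to\mathcal Z$ is a fixed infinitely differentiable map.

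Let $g$ be smooth and supported in $Q_0$, with $\|g\|_{\mathcal H^s}$ at most a small constant, where $s\ge1$. Define
$$\Phi_g(z)=\Theta(z,\tfrac12+g(z)),\qquad q_g=p+y_0\partial_1g,\qquad G_g(z)=(z,\tfrac12+g(z),0,\dots,0).$$
Differentiating the equation for $\Phi_g$ in $z_1$ gives $p(\Phi_g)\det D\Phi_g=q_g$. Thus $\Phi_g$ is a diffeomorphism of $\mathcal Z$ that sends the density $q_g$ to $\nu$. It and its inverse have bounded $\mathcal H^s$ norms. For large $C$, the following laws therefore belong to $\mathcal P$.

| Family | $s$ | Law $\mu$ | True generator | True encoder |
|---|---|---|---|---|
| I | $\beta$ | $(G_g)_\sharp\nu$ | $G_g$ | $\pi$ |
| II | $\alpha$ | $(G_0)_\sharp q_g$ | $G_0\circ\Phi_g^{-1}$ | $\Phi_g\circ\pi$ |
| III | $\beta$ | $(G_g)_\sharp q_g$ | $G_g\circ\Phi_g^{-1}$ | $x\mapsto\Theta(\pi x,x_{\ell+1})$ |

Family I is also defined for $\beta<1$.

**Perturbations.** For dyadic $t\le1/2$, divide $Q_0$ into $N=(2t)^{-\ell}$ cubes $Q_j$ of side $t$. Let $\psi_j$ be the copy, rescaled to $Q_j$, of a fixed nonzero $\psi\in C_c^\infty((0,1)^\ell)$. For a small constant $a>0$ and $\tau\in\{-1,0,1\}^N$, put
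$$g_\tau=at^s\sum_j\tau_j\psi_j,\qquad q_\tau=q_{g_\tau}.$$
Then $\|g_\tau\|_{\mathcal H^s}\lesssim a$. The function $t^2\sum_j\mathrm{sgn}(\tau_j-\tau_j')\partial_1\psi_j$ has bounded Lipschitz constant. For $s\ge1$, integrating it against $q_\tau-q_{\tau'}$ gives
$$\mathcal W_1(q_\tau,q_{\tau'})\gtrsim t^{s+\ell}\|\tau-\tau'\|_1.\tag{11}$$
If $\tau$ and $\tau'$ differ in one coordinate, the chi-squared divergence between these densities is $\lesssim a^2t^{2s+\ell-2}$. Take $t\asymp n^{-1/(2s+\ell-2)}$ and $a$ small. By F5, every estimator based on $n$ draws from $q_\tau$ satisfies
$$\max_{\tau\in\{\pm1\}^N}\mathbb E\,\mathcal W_1(\hat P,q_\tau)\gtrsim n^{-s/(2s+\ell-2)}.\tag{12}$$

*Proof of Theorem 3(b).* In Family II, the sample is equivalent to its image under the 1-Lipschitz map $\pi$. Thus (12), with $s=\alpha$, gives the second term of $r_n$.

For the first term, use Family I. Choose $t\asymp n^{-1/\ell}$ small enough that $n\nu(Q_j)\le1/2$ for all $j$. The sample laws for neighboring sign vectors are then within total variation $1/2$. If $\beta\ge1$, the function $|x_{\ell+1}-1/2-g_\tau(\pi x)|$ has bounded Lipschitz constant and vanishes on the support of $\mu_\tau$. Hence
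$$\mathcal W_1(\mu_\tau,\mu_{\tau'})\gtrsim\nu|g_\tau-g_{\tau'}|\gtrsim t^{\beta+\ell}\|\tau-\tau'\|_1.$$
Now F5 gives the lower bound $t^\beta\asymp n^{-\beta/\ell}$.

If $\beta<1$, place the map $\iota(z)$ of F6 in the unused coordinates of $G_g$. Assumption A1 still holds with encoder $\pi$. The function $g_\tau\circ\iota^{-1}$ has bounded Lipschitz constant, so it has a Lipschitz extension. Use that extension, evaluated on the added coordinates, in place of $g_\tau(\pi x)$. The same argument applies. ∎

*Proof of Proposition 8.* Let $\mathcal P_0$ be Family III, with $G_\mu=G_g$. The codes have density $q_g$. Since $\pi\circ G_g=\mathrm{id}$,
$$\mathcal W_1\big((G_g)_\sharp P,\mu\big)\ge\mathcal W_1(P,q_g)\quad\text{for every }P.$$
Part (a) follows from (12).

For (b), let $\bar P$ be the average of $q_\tau^{\otimes n}$ over $\tau\in\{\pm1\}^N$. Put
$$b_j=y_0^2a^2t^{2\beta}\int(\partial_1\psi_j)^2/p\lesssim a^2t^{2\beta+\ell-2}.$$
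For independent uniform sign vectors $\tau,\tau'$,
$$\int\Big(\frac{d\bar P}{d\nu^{\otimes n}}\Big)^2d\nu^{\otimes n}=\mathbb E_{\tau,\tau'}\Big(1+\sum_j\tau_j\tau_j'b_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_jb_j^2\Big)\le\exp\big(Ka^4n^2t^{4\beta+\ell-4}\big).$$
Take $t\asymp n^{-2/(4\beta+\ell-4)}$ and $a$ small. Then $\bar P$ is within total variation $1/4$ of $\nu^{\otimes n}$, so $q_\tau^{\otimes n}(A)\ge1/4$ for some sign vector $\tau$. Inequality (11), with $\tau'=0$, gives $\mathcal W_1(q_\tau,\nu)\gtrsim t^\beta$. ∎

## C Detailed Proofs

### C.1 Proof of Lemma 1

Let $M_j\subseteq\mathcal M$ be a $2^{-j}$-net with $O(2^{j\ell})$ points. For $x\in M_j$ and each multi-index $|a|<s$, record $\partial^af(x)$, rounded to a multiple of $2^{-j(s-|a|)}$. By Taylor's theorem at the nearest point of $M_{j-1}$, the record at level $j-1$ leaves only boundedly many possibilities for each entry at level $j$. There are thus $\exp(O(2^{J\ell}))$ possible records through level $J$. Two functions with the same record differ by $O(2^{-Js})$ on $\mathcal M$. Choose $2^{-Js}$ to be a small multiple of $\eta$. ∎

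### C.2 Proof of Lemma 9

We use a construction in the style of Whitney (1934). Put $m=\lceil s\rceil-1$. For dyadic $t$, let $\{\phi_{t,v}:v\in t\mathbb Z^D\}$ be the partition of unity formed by centered tensor-product B-splines of degree $m+2$. Let $P_v$ be the degree-$m$ Taylor polynomial of $f$ at $v$, and set $A_t=\sum_v\phi_{t,v}P_v$. Taylor's theorem and the Leibniz rule give
$$|\partial^a(A_t-f)|\lesssim t^{s-|a|}\quad(|a|\le m),\qquad|\partial^aA_t|\lesssim t^{s-m-1}\quad(|a|=m+1).\tag{13}$$
For the second bound, subtract one nearby Taylor polynomial from every $P_v$ before differentiating.

Let $\chi_t$ be the sum of those $\phi_{t,v}$ whose supports meet the $t$-neighborhood of $M$. It has $O(t^{-\ell})$ terms, equals one on that neighborhood, and vanishes at distance greater than $Kt$ from $M$. Define
$$f^\circ=A_1+\sum_{t\in\{t_0,2t_0,\dots,1/2\}}\chi_t(A_t-A_{2t}).$$
On $M$ the sum telescopes to $A_{t_0}$, which gives the required accuracy.

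Put $\rho(x)=\mathrm{dist}(x,M)\vee t_0$. Near any $x\in Q$, the coarse terms telescope and the sufficiently fine terms vanish. What remains is one $A_t$ and boundedly many terms $\chi_t(A_t-A_{2t})$, all with $t\asymp\rho(x)$. By (13),
$$|\partial^a(f^\circ-f)(x)|\lesssim\rho(x)^{s-|a|}\quad(|a|\le m),\qquad|\partial^af^\circ(x)|\lesssim\rho(x)^{s-m-1}\quad(|a|=m+1).$$
Let $|a|=m$. If $|x-y|\le\rho(x)/2$, integrate the second bound along the segment from $x$ to $y$. Otherwise $\rho(x),\rho(y)\le3|x-y|$, and we use the first bound with the Hölder continuity of $\partial^af$. In both cases,
$$|\partial^af^\circ(x)-\partial^af^\circ(y)|\lesssim|x-y|^{s-m}.$$
Thus $\|f^\circ\|_{\mathcal H^s(Q)}\lesssim1$.

A B-spline is a linear combination of truncated powers. On $Q$, the function $f^\circ$ is therefore a linear combination of $O(t_0^{-\ell})$ products, with coefficients $n^{O(1)}$. Each product has boundedly many factors of the form $\mathrm{ReLU}(\pm(x_i-b))$, with $b$ bounded. Approximate each product to accuracy $n^{-K}$ by F4, and add the results. ∎

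### C.3 Proof of Lemma 10

Extend $\tilde G$ and $\tilde E$ to their whole Euclidean spaces, with comparable Hölder norms.

We first find an $\alpha$-Hölder map that agrees with $\tilde E$ on $\mathcal M$. This needs proof only if $1\le\alpha_e<\beta=\alpha$. Since $\tilde E$ is a Lipschitz left inverse, the singular values of $D\tilde G(z_0)$ are at least $1/\Lambda$ for each $z_0\in\mathcal Z$. Let $A$ be the pseudo-inverse of this matrix. By the inverse function theorem, $(A\tilde G)^{-1}\circ A$ has bounded $\mathcal H^\beta$ norm on a ball of fixed radius about $\tilde G(z_0)$. After shrinking the radius by a constant factor, this map agrees with $\tilde E$ on the part of $\mathcal M$ in the ball. Glue boundedly many such maps with a smooth partition of unity.

Lemma 9, with $M=\mathcal M$ and $t_0=h$, now gives $E_1\in\mathcal E$ such that $T=E_1\circ\tilde G$ satisfies $\|T-\mathrm{id}\|_\infty\lesssim\epsilon$. Apply the lemma again with $M=Q=\mathcal Z_0$ and $t_0$ a small dyadic multiple of $\delta$. This gives $G_1\in\mathcal G$ within $\epsilon$ of $\tilde G$ on $\mathcal Z_0$. Hence $\hat R(G_1,E_1)\lesssim\epsilon^2$.

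By unbiasedness,
$$\mathbb EU(E_1)=\iint\big[k(Tz-Tz')-k(Tz-z')-k(z-Tz')+k(z-z')\big]\,d\nu(z)\,d\nu(z').$$
The integrand is a mixed second difference with increments $O(\epsilon)$, and $\epsilon\le2\delta$. Its absolute value is therefore at most
$$K\epsilon^2\sum_\sigma\sigma^{-\ell}\exp\big(-|z-z'|^2/(4\sigma^2)\big).$$
Since $p$ is bounded, each of the $O(\log n)$ terms in the sum has bounded integral. ∎

### C.4 Proof of Lemma 11

By the inclusions between Hölder balls, we may assume $\beta\le\ell/2$. Put $t_j=2^{-j}$, and choose $J$ with $t_J\asymp n^{-\beta/\ell}$. There is a linear space of piecewise polynomials, of dimension $O(t_j^{-\ell/\beta})$, such that every $u$ in the unit Hölder ball is within $t_j/4$ of some member $P$. Then
$$\{|u|>t_j\}\subseteq\{|P|>3t_j/4\}\subseteq\{|u|>t_j/2\}.$$
The middle sets form a class of VC dimension at most $v_j\asymp t_j^{-\ell/\beta}$. Let $Y_j$ be the supremum of $\nu(A)-2\nu_n(A)$ over this class. For $j\le J$, F1 and Sauer's lemma give
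$$(\mathbb EY_j^2)^{1/2}\lesssim\frac{v_j}n\log\Big(e+\frac n{v_j}\Big)\lesssim\Big(\frac{v_j}n\Big)^{3/4}\lesssim\Big(\frac{t_J}{t_j}\Big)^{3/2}.$$
For $0\le x\le1$,
$$x\le t_J+\sum_{j=1}^Jt_j\mathbf 1\{x>t_j\},\qquad\sum_{j=1}^Jt_j\mathbf 1\{x>t_j/2\}\le4x.$$
Hence $\Gamma_n\le t_J+\sum_{j\le J}t_jY_j$. Minkowski's inequality bounds its $L_2$ norm by $Kt_J$. ∎

### C.5 Proof of Lemma 12

Partition $\mathcal Z$ into dyadic cubes of side $2^{-j}$. Let $f_j$ equal, on each cube, the value of $f$ at its center. Uniformly over 1-Lipschitz $f$,
$$|(\nu_n-\nu)(f_j-f_{j-1})|\lesssim2^{-j}\sum_Q|\nu_n(Q)-\nu(Q)|.$$
The sum over cubes has $L_2$ norm at most $\sum_Q\sqrt{\nu(Q)/n}\le2^{j\ell/2}/\sqrt n$. Also $\|f-f_J\|_\infty\lesssim2^{-J}$. Applying Hoeffding's inequality and a union bound to these remainders gives
$$\Big(\mathbb E\max_{f\in\mathcal F}|(\nu_n-\nu)f|^2\Big)^{1/2}\lesssim\frac{2^{J(\ell/2-1)}}{\sqrt n}+2^{-J}\sqrt{\frac Hn}.$$
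Take $2^{J\ell}\asymp H$. ∎

If $\beta\le1$, the same decomposition applies to $f\circ\tilde G$, whose oscillation on a cube is $O(2^{-j\beta})$. Bound the remainder by its sup norm and take $2^{J\ell}\asymp n$. This recovers the classical estimate (Dudley, 1969)
$$\mathbb E\mathcal W_1(\hat\mu_n,\mu)\lesssim2^{J(\ell/2-\beta)}/\sqrt n+2^{-J\beta}\lesssim n^{-\beta/\ell}.$$

### C.6 Proof of Lemma 13

Let $(Z_j')$ be an independent copy of the sample, and let $\xi,\xi'$ be independent Rademacher vectors. Apply F2 to the functions $\bar g$, then symmetrize in each sample. We obtain
$$\mathbb E\max_g|U^{(2)}(g)|\lesssim n^{-2}\,\mathbb E\max_g|\xi^\top A_g\xi'|,\qquad(A_g)_{ij}=g(Z_i,Z_j')\mathbf 1\{i\ne j\}.$$
Every $A_g$ is dominated entrywise in absolute value by the single matrix $A=(\Psi(Z_i-Z_j'))_{ij}$. Its Hilbert–Schmidt and operator norms are thus at most those of $A$. Conditionally on both samples, F3 and a union bound give
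$$\mathbb E_{\xi,\xi'}\max_g|\xi^\top A_g\xi'|\lesssim\sqrt H\|A\|_{\rm HS}+H\|A\|_{\rm op}.$$
Since the density is bounded, $\mathbb E\|A\|_{\rm HS}\lesssim n\|\Psi\|_2$.

The operator norm is at most the largest row or column sum. Given $Z_i$, the entries of row $i$ are independent, lie in $[0,\|\Psi\|_\infty]$, and have mean $O(\|\Psi\|_1)$. The same holds for columns. Bernstein's inequality and a union bound give
$$\mathbb E\|A\|_{\rm op}\lesssim n\|\Psi\|_1+\|\Psi\|_\infty\log n.\qquad∎$$

### C.7 Proof of Lemma 14

Let $\mathcal T$ be the deterministic finite set of maps $T=E'\circ\tilde G$ with $E'$ regular. We first treat $\beta>1$. Split $k=k_c+k_f$, where $k_c$ contains the bandwidths $\sigma>h$ and $k_f$ contains the rest. Split $U=U_c+U_f$ accordingly, and regard these statistics as functions of $T$. In this subsection, a hat on a function denotes its Fourier transform.

**Step 1: smoothness of the encoded density.** Each $T\in\mathcal T$ is a diffeomorphism from $(0,1)^\ell$ onto an open set $\Omega$, with a $\kappa^{-1}$-Lipschitz inverse. The density of $T_\sharp\nu$ is
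$$q=(p/|\det DT|)\circ T^{-1}\quad\text{on }\Omega,$$
and zero elsewhere.

For $|a|<\beta-1$, the chain rule gives $\partial^aq=w_a\circ T^{-1}$. Here $w_a$ is linear in the derivatives of $p$, with coefficients polynomial in $1/\det DT$ and in the derivatives of $T$ of order at most $|a|+1$. Thus $w_a$ is uniformly Hölder with exponent $\beta-\lceil\beta\rceil+1$. By A3, it vanishes on $\partial\mathcal Z$. Extension by zero therefore gives $\|q\|_{\mathcal H^{\beta-1}(\mathbb R^\ell)}\lesssim1$.

Both $p$ and $q$ are supported in $\mathcal Z_0$. Their finite differences of order $\lceil\beta\rceil$ and step $v$ consequently have $L_2$ norm $O(|v|^{\beta-1})$. Apply Plancherel's identity and average over $|v|\le\delta$ to obtain
$$\int_{|\xi|>1/\delta}|\hat q-\hat p|^2\,d\xi\lesssim\delta^{2\beta-2}.\tag{14}$$

**Step 2: from Wasserstein distance to the two kernels.** The term of bandwidth $\sigma$ in (3) has Fourier transform proportional to $\sigma^2e^{-\sigma^2|\xi|^2/4}$. Hence
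$$\hat k_c(\xi)\gtrsim(1+|\xi|^2)^{-1}\quad(|\xi|\le2/h),\qquad\hat k_f(\xi)\gtrsim|\xi|^{-2}\quad(1/h\le|\xi|\le1/\delta).\tag{15}$$

Choose an optimal potential for $\mathcal W_1(T_\sharp\nu,\nu)$ that vanishes at the origin. Multiply it by a fixed smooth cutoff equal to one on $\mathcal Z_0$, and call the result $f$. Then $\mathrm{Lip}(f)\lesssim1$ and $\int(1+|\xi|^2)|\hat f|^2\lesssim1$.

Fix an even Schwartz function $\varphi$ whose transform is one for $|\xi|\le1$ and zero for $|\xi|\ge2$. Put $f_T=f*h^{-\ell}\varphi(\cdot/h)$, so that $\mathrm{Lip}(f_T)\lesssim1$. Write $\omega_T=\mathrm{MMD}_{k_f}(T_\sharp\nu,\nu)$. The Fourier formula for MMD, the Cauchy–Schwarz inequality, (14) and (15) give
$$(T_\sharp\nu_n-\nu)f_T\lesssim\mathrm{MMD}_{k_c}(T_\sharp\nu_n,\nu),$$
$$(T_\sharp\nu-\nu)(f-f_T)\lesssim\Big(\int_{|\xi|\ge1/h}|\xi|^{-2}|\hat q-\hat p|^2\Big)^{1/2}\lesssim\omega_T+\delta^\beta.$$
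With $\zeta=\max_{T\in\mathcal T}|(\nu_n-\nu)(f_T\circ T)|$, it follows that
$$\mathcal W_1(T_\sharp\nu,\nu)^2\lesssim\mathrm{MMD}_{k_c}^2(T_\sharp\nu_n,\nu)+\omega_T^2+\epsilon^2+\zeta^2.\tag{16}$$
The functions $f_T\circ T$ are deterministic. Lemma 12, (5) and (6) therefore give $\mathbb E\zeta^2\precsim h^{2-\ell}/n\lesssim\epsilon^2$. Since $k_c(0)\lesssim h^{2-\ell}$, inequality (7) also gives
$$\mathrm{MMD}_{k_c}^2(T_\sharp\nu_n,\nu)\le U_c(T)+K\epsilon^2.\tag{17}$$

**Step 3: the linear term at fine scales.** Put $w_T=k_f*(q-p)$ and $g_T(z,z')=k_f(Tz-Tz')$. Hoeffding's decomposition reads
$$U_f(T)=\omega_T^2+2(\nu_n-\nu)(w_T\circ T)+U^{(2)}(g_T).$$
We have $\|\hat k_f\|_\infty\le\|k_f\|_1\lesssim h^2$, and $p,q$ are bounded. Hence
$$\|w_T\|_\infty\lesssim h^2,\qquad\nu\big[(w_T\circ T)^2\big]\lesssim\|w_T\|_2^2\lesssim h^2\omega_T^2.$$
By Bernstein's inequality, for each $T$ and with probability at least $1-2e^{-x}$,
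$$2|(\nu_n-\nu)(w_T\circ T)|\le K\big(h\omega_T\sqrt{x/n}+h^2x/n\big)\le\tfrac12\omega_T^2+K'h^2x/n.$$
A union bound, (5) and (6) yield a random variable $\zeta'\ge0$ with $\mathbb E\zeta'\precsim\epsilon^2$ such that, for all $T\in\mathcal T$,
$$\tfrac12\omega_T^2\le U_f(T)+\zeta'+|U^{(2)}(g_T)|.\tag{18}$$

**Step 4: the degenerate term.** Define
$$\Psi(w)=\sum_{\delta\le\sigma\le h}\sigma^{2-\ell}\exp\big(-\kappa^2|w|^2/(2\sigma^2)\big),$$
where $\sigma$ is dyadic. By regularity, $|g_T(z,z')|\le\Psi(z-z')$.

Let $T,T'\in\mathcal T$ and $r=|z-z'|$. The distances $|Tz-Tz'|$ and $|T'z-T'z'|$ lie in $[\kappa r,\Lambda^2r]$ and differ by at most $r\,\mathrm{Lip}(T-T')$. The corresponding Gaussian factors thus differ by at most $K\,\mathrm{Lip}(T-T')(r/\sigma)^2e^{-\kappa^2r^2/\sigma^2}$. Summing over $\sigma$ gives
$$|g_T(z,z')-g_{T'}(z,z')|\lesssim\mathrm{Lip}(T-T')\,\Psi(z-z').\tag{19}$$

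For two encoders $E',E''\in\mathcal E'$,
$$\mathrm{Lip}\big((E'-E'')\circ\tilde G\big)\lesssim\|DE'-DE''\|_{L_\infty(\mathcal M)}.$$
Apply Lemma 1 to the partial derivatives, with $s=\alpha-1$. For each dyadic $t\in[h,1]$, we obtain a $t^{\alpha-1}$-net $\mathcal T_t\subseteq\mathcal T$ in the Lipschitz seminorm, with $\log|\mathcal T_t|\lesssim t^{-\ell}$. This bound uses the smoothness $\alpha$ of the encoders, although each $T$ is only $\beta$-smooth.

Let $T_t$ be a nearest point to $T$ in $\mathcal T_t$, and write
$$g_T=g_{T_1}+\sum_{t\in\{h,2h,\dots,1/2\}}(g_{T_t}-g_{T_{2t}})+(g_T-g_{T_h}).$$
Assign scale $1$ to the first term and scale $h$ to the last. By (19), a term of scale $t$ is bounded by $Kt^{\alpha-1}\Psi$. As $T$ varies, it ranges over a set of log-cardinality $\precsim t^{-\ell}$. For the last term, this count follows from (6).

By (5), $\|\Psi\|_1\lesssim h^2$ and $\|\Psi\|_\infty\lesssim\delta^{2-\ell}\lesssim nh^2$. We need two bounds on the $L_2$ norm:
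$$\|\Psi\|_2\lesssim\sum_\sigma\sigma^{2-\ell/2}\precsim n\epsilon^2,\qquad\|\Psi\|_2\le(\|\Psi\|_1\|\Psi\|_\infty)^{1/2}\lesssim\sqrt n\,h^2.\tag{20}$$
Lemma 13 bounds the expected maximal contribution at scale $t$, up to logarithms, by
$$t^{\alpha-1-\ell/2}\frac{\|\Psi\|_2}n+\frac{t^{-\ell}h^2}n.$$
The second term is at most $h^{2-\ell}/n\lesssim\epsilon^2$. The first is largest at $t=1$ or at $t=h$. At $t=1$, it is $\precsim\epsilon^2$ by the first bound in (20). At $t=h$, the second bound in (20) makes it at most
$$Kh^\alpha\cdot\frac{h^{1-\ell/2}}{\sqrt n}\lesssim\epsilon^2.$$
There are $O(\log n)$ scales, so $\mathbb E\max_T|U^{(2)}(g_T)|\precsim\epsilon^2$. Adding (17) and (18), and using (16), proves the lemma for $\beta>1$.

**The case $\beta=1$.** Now $\delta\asymp\epsilon=n^{-1/\ell}$. Repeat Step 2 with the whole kernel in place of $k_c$, and smooth $f$ at scale $\delta$. The remainder satisfies $\|f-f_T\|_\infty\lesssim\delta$, so no density for $T_\sharp\nu$ is needed. Also $k(0)/n\lesssim\delta^2$, and the bound on $\mathbb E\zeta^2$ is unchanged. Thus (7) gives $c\,\mathcal W_1(T_\sharp\nu,\nu)^2\le U(T)+K(\epsilon^2+\zeta^2)$. ∎

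## D Supporting Results from the Literature

**F1 (Relative VC inequality; see Boucheron et al., 2005, Theorem 5.1).** For a class of sets with growth function $\mathsf S$ and for $x>0$,
$$\mathbb P\Big(\sup_A\frac{\nu(A)-\nu_n(A)}{\sqrt{\nu(A)}}>\sqrt x\Big)\le4\mathsf S(2n)e^{-nx/4}.$$
The same bound holds for the smaller event $\sup_A(\nu(A)-2\nu_n(A))>x$.

**F2 (Decoupling; de la Peña and Giné, 1999, Theorem 3.1.1).** For a finite family of bounded kernels and an independent copy $(Z_j')$ of the sample,
$$\mathbb E\max_g\Big|\sum_{i\ne j}g(Z_i,Z_j)\Big|\le K\,\mathbb E\max_g\Big|\sum_{i\ne j}g(Z_i,Z_j')\Big|,$$
where $K$ is universal.

**F3 (Hanson–Wright; Rudelson and Vershynin, 2013, Theorem 1.1).** For independent Rademacher vectors $\xi,\xi'$ and a fixed matrix $A$, with probability at least $1-2e^{-x}$,
$$|\xi^\top A\xi'|\le K\big(\sqrt x\|A\|_{\rm HS}+x\|A\|_{\rm op}\big).$$

**F4 (ReLU networks).** A product of boundedly many bounded variables can be approximated within $\eta\le1/2$ by a network with depth and size $O(\log(1/\eta))$ and bounded parameters (Yarotsky, 2017; Schmidt-Hieber, 2020). For $L,W,R\ge2$, the sup-norm entropy on $\mathcal X$ satisfies
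$$\log\mathcal N(\eta;\mathcal{RN}(L,W,R))\lesssim WL\log(WLR/\eta)$$
(Suzuki, 2019, Lemma 3).

**F5 (Assouad's lemma; see Tsybakov, 2009, Theorem 2.12).** Let $\mu_\tau$, $\tau\in\{\pm1\}^N$, satisfy $\mathcal W_1(\mu_\tau,\mu_{\tau'})\ge b\|\tau-\tau'\|_1$. Suppose that the sample laws of neighboring sign vectors are within total variation $1/2$. Then every estimator has worst-case expected $\mathcal W_1$ error $\gtrsim bN$.

**F6 (Assouad, 1983).** For $0<\beta<1$, there are an integer $D=D(\ell,\beta)$ and a map $\iota:\mathcal Z\to[0,1]^D$ with $|\iota(z)-\iota(z')|\asymp|z-z'|^\beta$.
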